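# The Multiplier of a Dynamic Intervention: A Phase Transition at Financial Connectivity One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much one dollar of intervention can change total payments in the dynamic Eisenberg–Noe model of Papachristou, Banerjee and Kleinberg, where unpaid debts are carried over and surplus cash is not. Suppose that each node divides its liabilities among its creditors in fixed proportions, and owes at most a fraction $\beta$ of them inside the network. We show that the worst case of this *multiplier*, over networks, environments and horizons, jumps at $\beta=1/2$. For $\beta\le 1/2$ the multiplier lies between $-\beta/(1-\beta)^2$ and $1/(1-\beta)$, hence in $[-2,2]$, and both bounds are sharp. For every $\beta>1/2$ it is unbounded in both directions, and it can grow exponentially with the horizon on a fixed ring.

The same threshold governs optimal fractional intervention in finite Markov environments. For $\beta\le1/2$ and a fixed number of nodes, we give a fully polynomial additive approximation scheme. For every $\beta>1/2$, there is one fixed network on which approximation to a constant additive error is PSPACE-hard, when interventions are restricted to one node. The multiplier bounds are unchanged if all nodes keep a common fraction $r<1$ of their surplus. Without fixed proportions, two nodes give unbounded multipliers for every $\beta>0$.

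## 1 Introduction

**Motivation.** A dollar given to a defaulting firm is passed on to its creditors, and those that are also in default pass it on again. In the static model of Eisenberg and Noe (EN) [EN01], this process is well behaved. If no firm owes more than a fraction $\beta$ of its liabilities inside the network, the dollar raises total payments by an amount between $0$ and $1/(1-\beta)$. A planner can therefore round an allocation, or work from imperfect data, and incur only a proportionate error.

Papachristou, Banerjee and Kleinberg [PBK22] extend the EN model to many rounds, with applications ranging from payment platforms to ridesharing. Their model has a distinctive asymmetry. A debt that is not paid remains in the system, while cash that is not needed leaves it, as a dividend or an idle vehicle does. We ask whether the effect of an intervention is still proportionate to its size. To our knowledge, this question has not been studied.

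**The Multiplier of an Intervention.** The asymmetry makes an intervention act twice. Suppose that it lets node $i$ pay node $j$ early, at a time when $j$ is solvent. The money then leaves the system. Later, when $i$ would have paid anyway, $j$ receives less than it otherwise would. Node $j$ thus sees a gain followed by a loss, its own creditors can see this pattern twice with opposite signs, and so on. Each link scales the disturbance by $\beta$ and can double it by splitting it. We show that the comparison between $2\beta$ and $1$ decides both the size of the multiplier and the complexity of planning on a fixed network.

**Our Technical Contributions.** Except in Theorem 7, the relative liability matrix is constant, as in Condition 1 of [PBK22].

We first determine the exact worst-case range of the multiplier for every $\beta$ (Section 3). The largest multiplier is $2$ at $\beta=1/2$ and is infinite beyond it. On layered acyclic networks, we identify the worst-case multiplier of a node, up to a factor of the number of layers, with its Katz centrality after every link weight is doubled. We also show that a ring of firms that settle in turn can amplify an intervention exponentially in time.

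Next, we show that for every $\beta>1/2$, networks of ordinary debts simulate recurrent ReLU networks on bounded states (Section 4). This leads to a dichotomy for optimal intervention on a fixed number of nodes: an additive approximation scheme for $\beta\le1/2$, and PSPACE-hardness above (Section 5). Finally, we test the two modeling assumptions (Section 6). Partial retention of cash does not move the threshold, while time-varying proportions remove it.

Our lower bounds use environments that we design. We make no claim about typical networks or about i.i.d. shocks.

### 1.1 Related Work

**Static Sensitivity.** The dependence of clearing payments on assets is studied in [EN01, LS10], and amplification bounds in terms of financial connectivity are due to Glasserman and Young [GY15]. Demange's threat index [Dem18] is the marginal multiplier of a single round. Hemenway and Khanna [HK15] study sensitivity to the link weights in a static model of cross-holdings.

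**Dynamic Clearing.** In [BBF25, CFP22, CFP23], nodes keep all of their surplus. With fixed proportions, optimal cash injection is then a linear program [CFP22]. The recent online control model of Leon and Etesami [LE26] also lets solvent nodes accumulate buffers. The mechanism above requires some surplus to leave. In [PBK22], the round-by-round linear programs of Algorithm 1 are presented as optimal. Example 1 shows that they need not be, so our hardness result does not conflict with the efficiency of that algorithm.

**Reflection Problems.** With fixed proportions, we rewrite the model as a discrete Skorokhod problem whose reflection matrix is the Leontief inverse. After this step, the contraction argument of Harrison and Reiman [HR81], in the form observed by Williams [Wil95], already gives a horizon-free bound for $\beta<1/2$. Its constant diverges as $\beta\to1/2$. Bass and Burdzy [BB24] use nonexpansiveness in a weighted $\ell_1$ norm to treat the critical case of that argument, and unstable reflection matrices appear in [BE91, BB24]. Our contributions here are the exact constants and the proof that the threshold cannot be improved for financial networks.

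**Computation and Amplification.** Gamarnik and Katz [GK10] simulate counter machines by Skorokhod problems with freely designed reflection matrices. Papp and Wattenhofer [PW20] simulate finite-tape Turing machines by financial networks with credit default swaps. We use only ordinary debts. Our amplifier resembles the bullwhip effect in supply chains [LPW97], although no node here forecasts or optimizes.

## 2 Setting

**Notation.** We write $x^+$ and $x^-$ for the positive and negative parts of a vector, $x\wedge y$ for the coordinate-wise minimum, $e_i$ for the $i$-th unit vector, and $\mathbf 1$ for the all-ones vector. The spectral radius of $A$ is $\rho(A)$.

### 2.1 The Model

There are $n$ nodes and $T$ rounds. In round $t$, node $i$ incurs new liabilities $d_i(t)>0$, receives external assets $c_i(t)\ge0$, and receives an intervention $Z_i(t)\ge0$. The sequence $(d(t),c(t))$ is the *environment*.

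**Assumption 1 (Fixed proportions).** A fraction $a_{ij}\ge0$ of every new liability of node $i$ is owed to node $j$, with $a_{ii}=0$, and the rest is owed outside the network.

We say that $A=(a_{ij})$ has *connectivity at most* $\beta\in(0,1)$ if its row sums are at most $\beta$. Let $Q(t)$ be the *arrears* left after round $t$, with $Q(0)=0$. As in [PBK22], nodes pay as much as they can:

$$P(t)=Q(t-1)+d(t),\qquad \tilde P(t)=P(t)\wedge\big(A^T\tilde P(t)+c(t)+Z(t)\big),\qquad Q(t)=P(t)-\tilde P(t).$$

The *surplus* $Y(t)=A^T\tilde P(t)+c(t)+Z(t)-\tilde P(t)$ leaves the system. The objective is the total payment

$$V=\sum_{t\le T}\mathbf 1^T\tilde P(t)=\sum_{t\le T}\mathbf 1^Td(t)-\mathbf 1^TQ(T).$$

### 2.2 The Dynamics of Arrears

Let $N=(I-A^T)^{-1}=\sum_{j\ge0}(A^T)^j$, and let $\nu(t)=(I-A^T)d(t)-c(t)$ be the net new liabilities. Eliminating $\tilde P(t)$ gives

$$(I-A^T)\big(Q(t)-Q(t-1)\big)=\nu(t)-Z(t)+Y(t),\qquad Q(t),Y(t)\ge0,\qquad Q_i(t)Y_i(t)=0\ \ \forall i. \tag{1}$$

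Equivalently,

$$Q(t)=\Big(Q(t-1)+\nu(t)-Z(t)+A^T\big(Q(t)-Q(t-1)\big)\Big)^+. \tag{2}$$

The right side of (2) is an $\ell_1$ contraction in $Q(t)$, so the solution is unique. Every $\nu\in\mathbb R^n$ is realized by some environment, namely $d=N(\nu^++\mathbf 1)$ and $c=\nu^-+\mathbf 1$. We therefore specify environments through $\nu$.

### 2.3 The Multiplier

Fix an environment and a schedule $Z(1),\dots,Z(T)$. Give an additional $\varepsilon>0$ to node $v$ in one round, and keep everything else fixed. If the total payment changes from $V$ to $V'$, the *multiplier* is $\mu=(V'-V)/\varepsilon$.

**Example 1.** Let $n=2$, $a_{12}=1/2$ and $a_{21}=0$. Take $d(1)=(2,1)$, $c(1)=(0,1)$, $d(2)=(2,4)$ and $c(2)=(4,0)$.

| | $\tilde P(1)$ | $\tilde P(2)$ | $V$ |
|---|---|---|---|
| No intervention | $(0,1)$ | $(4,2)$ | $7$ |
| One dollar to node 1 in round 1 | $(1,1)$ | $(3,3/2)$ | $13/2$ |

The multiplier is $-1/2$. With a budget of $1$ per round, maximizing each round's payments makes this intervention and ends with $V=15/2$. Intervening only in round 2 gives $V=8$.

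## 3 The Range of the Multiplier

We begin with the worst case over all networks of a given connectivity. All proofs are in Appendix A.

**Theorem 1 (Threshold).** Under Assumption 1, consider all networks of connectivity at most $\beta$, with all horizons, environments and interventions.

1. If $\beta\le1/2$, then
$$-\frac{\beta}{(1-\beta)^2}\le\mu\le\frac1{1-\beta},$$
and neither bound can be improved. Moreover, any two runs in the same environment satisfy
$$\|Q'(t)-Q(t)\|_1\le\|Q'(t-1)-Q(t-1)\|_1+\frac{\|Z'(t)-Z(t)\|_1}{1-\beta}. \tag{3}$$
2. If $\beta>1/2$, then $\sup\mu=+\infty$ and $\inf\mu=-\infty$, already over directed paths.

To see where $1/2$ comes from, consider a node that settles its debts. A one-dollar difference in its arrears disappears, and differences of the opposite sign appear downstream. Their total is at most $\beta+\beta^2+\dots=\beta/(1-\beta)$, which exceeds one exactly when $\beta>1/2$. The lower bound lets nodes settle in an order that prevents these differences from canceling.

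### 3.1 Multipliers and Centrality

If all nodes are in default, the static multiplier of $v$ is the Katz centrality $\sum_j(A^j\mathbf 1)_v$ [Kat53, Dem18]. Its dynamic counterpart counts every link twice:

$$\kappa_v=\sum_{j\ge0}2^j(A^j\mathbf 1)_v .$$

Let $V_j$ be the set of endpoints of walks of length $j$ from $v$, along links of positive weight. The network is *layered to depth $m$ at $v$* if $V_0,\dots,V_{m+1}$ are pairwise disjoint. Examples are tiered supply chains and networks that look like an out-tree near $v$.

**Theorem 2.** Under Assumption 1, the following hold for interventions at $v$.

1. If $\rho(A)<1/2$, then $|\mu|\le\kappa_v$.
2. If the network is layered to depth $m$ at $v$, then for each $0\le k\le m$ there is an environment in which a unit intervention has multiplier
$$\mu=(-1)^k\sum_{j=k}^m\binom jk(A^j\mathbf 1)_v .$$
If the network is also acyclic and $V_{m+1}=\emptyset$, then $\kappa_v/(m+1)\le\sup|\mu|\le\kappa_v$.
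3. If $\pi_ia_{ij}=\pi_ja_{ji}$ for some positive vector $\pi$ and all $i,j$, then $|\mu|$ is bounded by a constant depending only on $A$, for every $\beta<1$.

The third part shows that high connectivity alone does not cause unbounded amplification on a given network. It also takes an imbalance in the direction of debts.

### 3.2 Amplification on a Fixed Ring

The paths in Theorem 1 must grow with the desired multiplier. On a ring, time takes the place of length. Let each firm in turn receive enough revenue to settle, and take on a new debt in the next round, with the turn moving against the direction of payment.

**Theorem 3 (Ring).** Let $n\ge5$, and let $a_{i,i+1}=\beta$ for $i\in\mathbb Z_n$, with all other entries zero. Suppose that

$$\beta^n+2\beta\cos\frac{\pi}{n-2}>1 .$$

There are an environment that is $n$-periodic from round 2 on, a node $v$ and a number $\lambda>1$ with the following property. Without interventions the arrears are periodic, but for infinitely many $T$, every sufficiently small intervention at $v$ in round 1 has $|\mu|\ge\lambda^T$.

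Five firms suffice for $\beta\ge0.76$, and $O((\beta-1/2)^{-1/2})$ firms suffice for any $\beta>1/2$.

## 4 Computation Above the Threshold

Equation (2) contains a ReLU nonlinearity, but a single link transmits a signal with one sign and with a loss. Above the threshold, a path can transmit it with either sign and with any gain.

**Theorem 4 (Simulation).** Let $\beta\in(1/2,1)$ be rational, let $W\in\mathbb Q^{k\times k}$, and let $M$ be a positive integer. There are a rational network of connectivity at most $\beta$, with $k$ nodes called *registers*, and an integer $\tau$, such that every bias $\alpha\in\mathbb Q^k$ has a *block* of $\tau$ rounds with the following property.

Suppose that the arrears before the block are $x\in[0,M]^k$ on the registers and zero elsewhere. Suppose also that interventions go only to registers and total at most $1$ per round. Then the arrears after the block are
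$$(Wx+\alpha-z)^+$$
on the registers and zero elsewhere, where $z$ is the intervention in the last round of the block.

Only the last round depends on $\alpha$. For fixed $\beta$, $W$ and $M$, the block is computable in polynomial time, and its entries are $O(1+\|\alpha\|_\infty)$.

For example, let both rows of $W$ be $(2,-4)$, and let $\alpha=(0,-1/2)$ and $M=1$. Without interventions, the block maps $(s,(s-1/2)^+)$ to the same vector with $s$ replaced by $\min(2s,2-2s)$. So for every $\beta>1/2$, there is a network with a periodic environment in which one firm's arrears, sampled once per period, follow the chaotic tent map on $[0,1]$. By (3), such sensitivity is impossible for $\beta\le1/2$.

## 5 Optimal Network Intervention on a Fixed Network

We now turn to the planning problem of [PBK22], under Assumption 1. The environment is a finite Markov chain, given explicitly, whose transition probabilities may depend on the round. All data are rational. In each round the planner sees the environment so far and chooses $Z(t)$ with $0\le Z(t)\le L$ and $\mathbf 1^TZ(t)\le B$. Let $\mathrm{OPT}$ be the largest expected value of $V$, and let $\Delta$ be the largest possible value of $\|d(t)\|_1$.

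**Theorem 5 (Dichotomy).**

1. Fix $n$. On $n$-node networks of connectivity at most $1/2$, one can compute $\mathrm{OPT}$ to within an additive error $\epsilon$, together with a policy of value at least $\mathrm{OPT}-\epsilon$. The running time is polynomial in the input length, $T$ and $\Delta/\epsilon$.
2. For every $\beta\in(1/2,1)$, there is a fixed network of connectivity at most $\beta$ on which computing $\mathrm{OPT}$ to within an additive error $1/5$ is PSPACE-hard. This holds with $T$ in unary, $\Delta$ bounded by a constant, $B=1$, and $L$ equal to the indicator vector of one node. For deterministic environments, the same problem is NP-hard.

Below the threshold, rounding errors only add up, so dynamic programming on a grid works. Above it, the network can store a long number in the low-order digits of one node's arrears and later turn its last digit into a whole dollar. Thus, unless $\mathrm P=\mathrm{PSPACE}$, the scheme of the first part extends to no larger connectivity.

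## 6 Relaxing the Assumptions

One may suspect that the transition arises only because all surplus leaves at once. In fact, any positive payout rate has the same effect.

**Theorem 6 (Retained cash).** Under Assumption 1, let every node keep the same fraction $r\in[0,1)$ of its surplus, so that $c(t)$ is replaced by $c(t)+rY(t-1)$, with $Y(0)=0$. Then the infimum and supremum of $\mu$ are the same as in Theorem 1, for every $\beta$.

Assumption 1, on the other hand, cannot be dropped. In the general model of [PBK22], the proportions of new liabilities may change. Each node then pays the same fraction of every outstanding debt, old or new.

**Theorem 7 (Varying proportions).** Let $\beta\in(0,1)$ and $k\ge1$. In the general model, consider instances with two nodes and $2k$ rounds, in which at most a fraction $\beta$ of each round's new liabilities of each node is internal. The supremum of $\mu$ over these instances is at least $(1-\beta^2)^{-k}$.

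This construction uses liabilities that grow rapidly from round to round.

## 7 Conclusion

With fixed proportions, an intervention has a proportionate effect on every network if each node owes at least half of its liabilities outside. Under any weaker bound on connectivity, there are networks where its effect is unbounded, where its sign depends on the order in which firms settle, and where planning is intractable.

Three questions remain. We do not know whether i.i.d. shocks can produce exponential amplification on a fixed network. We have not settled the complexity of planning for $\beta\le1/2$ when $n$ is part of the input. Finally, it is open whether some threshold survives for varying proportions when all debts are of comparable size.

## A Proofs

### A.1 Three Lemmas

For two runs in the same environment, let $q(t)$, $y(t)$ and $z(t)$ be the differences in arrears, surplus and interventions. The multiplier is $\mu=-\mathbf 1^Tq(T)/\varepsilon$. Put $H=N-I\ge0$ and $u(t)=q(t)-Ny(t)$. By (1),

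$$u(t)=q(t-1)-Nz(t),\qquad q_i(t)\,y_i(t)=-Q_i'(t)Y_i(t)-Q_i(t)Y_i'(t)\le0 . \tag{4}$$

**Lemma 1.** Let $\Psi(x)=\sum_iw_i\max(x_i,-\theta x_i)$, where $w>0$ and $\theta>0$. If $\Psi(Hx)\le\Psi(-x)$ for all $x$, then $\Psi(q(t))\le\Psi(u(t))$.

*Proof.* The function $\Psi$ is subadditive. It is additive on $q$ and $-y$, because their coordinates never have opposite signs. Since $q-y=u+Hy$,
$$\Psi(q)+\Psi(-y)=\Psi(u+Hy)\le\Psi(u)+\Psi(-y).\qquad\square$$

For a set $S$ of nodes, let $R_Sx$ be the unique vector $x'$ such that $x'$ vanishes on $S$ and $(I-A^T)(x'-x)$ vanishes outside $S$. It exists and is unique because $I-A_{DD}^T$ is invertible, where $D$ is the complement of $S$. The map $R_S$ is linear and $R_S^2=R_S$.

**Lemma 2.** For every $S$ and $M>0$ there is a choice of $\nu(t)$ such that, whenever $\|Q(t-1)\|_1\le M$ and $\|Z(t)\|_1\le M$,
$$Q(t)=R_S\big(Q(t-1)-NZ(t)\big)+\text{a constant vector that vanishes on }S .$$

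*Proof.* Let $\xi=(I-A^T)Q(t-1)-Z(t)$, so that $\|\xi\|_\infty\le3M$. Set $\nu_j=3M$ on $D$, and $\nu_j=-3M-6nM/(1-\beta)$ on $S$. Define
$$x_S=0,\qquad x_D=(I-A_{DD}^T)^{-1}(\xi_D+3M\mathbf 1).$$
Then $x\ge0$ and $\|x\|_1\le6nM/(1-\beta)$. The vector $Y=(I-A^T)x-\xi-\nu$ is zero on $D$ and nonnegative on $S$. Hence $(x,Y)$ solves (1), and $x$ has the stated form. $\square$

We say that such a round *clears* $S$. These rounds can be chained, by choosing $M$ large enough in each one.

**Lemma 3.** For $f=(f_0,\dots,f_m)$, let $O_i$ subtract $f_i$ from every $f_j$ with $j\ge i$. A *sweep* applies $O_m,O_{m-1},\dots,O_0$, in this order. Starting from $f=-\mathbf 1$, after $k$ sweeps we have $f_j=(-1)^{k+1}\binom jk$.

*Proof.* When $O_i$ is applied, the current sweep has not yet changed $f_i$. So a sweep replaces $f_j$ by $-\sum_{i<j}f_i$. The claim follows by induction from $\sum_{i<j}\binom ik=\binom j{k+1}$. $\square$

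### A.2 Proof of Theorem 2

*Part 1.* We have $\kappa=\mathbf 1+2A\kappa$. Let $w=(I-A)\kappa=\mathbf 1+A\kappa$. Then $N^Tw=\kappa$ and $H^Tw=\kappa-w=A\kappa\le w$. So Lemma 1 applies with these weights and $\theta=1$. By (4) and $w\ge\mathbf 1$,
$$\|q(T)\|_1\le\Psi(q(T))\le\varepsilon\,\Psi(Ne_v)=\varepsilon\kappa_v .$$

*Part 2.* Let $g_j=(A^T)^je_v$. This vector is supported on $V_j$, and $\mathbf 1^Tg_j=(A^j\mathbf 1)_v$. Let $S_0$ be the complement of $V_0\cup\dots\cup V_m$; it contains $V_{m+1}$. For $q=\sum_{j=0}^mf_jg_j$ and $f_{-1}=0$,
$$(I-A^T)q=\sum_{j=0}^m(f_j-f_{j-1})g_j-f_mg_{m+1}. \tag{5}$$

Let round 1 clear $S_0$, and compare no intervention with a unit intervention at $v$ in that round. By Lemma 2, $q(1)=R_{S_0}(-Ne_v)$. By (5), this is the vector with $f=-\mathbf 1$.

The operation $O_i$ sets $f_i$ to zero and preserves $f_j-f_{j-1}$ for all $j\ne i$. By (5), a round that clears $S_0\cup V_i$ therefore acts on $f$ as $O_i$. Performing $k$ sweeps and applying Lemma 3 gives the stated multiplier.

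The absolute values of these $m+1$ multipliers sum to $\sum_{j\le m}2^j(A^j\mathbf 1)_v$, which equals $\kappa_v$ if $V_{m+1}=\emptyset$. An acyclic network has $\rho(A)=0$, so Part 1 gives the upper bound.

*Part 3.* Let $\Pi=\operatorname{diag}(\pi)$ and $E=\Pi^{-1}(I-A^T)$, which is symmetric. The symmetric matrix $\Pi^{1/2}E\Pi^{1/2}$ is similar to $I-A^T$, whose eigenvalues have positive real part. So $E$ is positive definite. By (4), $q^TE(q-u)=q^T\Pi^{-1}y\le0$, and the Cauchy–Schwarz inequality gives $\|q(t)\|_E\le\|u(t)\|_E$. Hence $\|q(T)\|_E\le\varepsilon\|Ne_v\|_E$, and the claim follows from the equivalence of norms. $\square$

### A.3 Proof of Theorem 1

*Upper bounds.* Let $\gamma=\beta/(1-\beta)\le1$. The columns of $H$ sum to at most $\gamma$, and those of $N$ to at most $1/(1-\beta)$. For $\theta\in[\gamma,1]$, let $\Psi_\theta(x)=\|x^+\|_1+\theta\|x^-\|_1$. By subadditivity and $H\ge0$,
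$$\Psi_\theta(Hx)\le\gamma\Psi_\theta(x)\le\theta\|x^+\|_1+\theta^2\|x^-\|_1\le\Psi_\theta(-x).$$
So Lemma 1 applies.

Taking $\theta=1$ gives (3), and hence $\mu\le1/(1-\beta)$. Taking $\theta=\gamma$ gives
$$\mathbf 1^Tq(T)\le\Psi_\gamma(q(T))\le\Psi_\gamma(-\varepsilon Ne_v)\le\frac{\gamma\varepsilon}{1-\beta},$$
that is, $\mu\ge-\beta/(1-\beta)^2$.

*Lower bounds.* Take a directed path on $m+1$ nodes with all weights $\beta$, and let $v$ be its first node. By Part 2 of Theorem 2, for each $k$ there are multipliers
$$(-1)^k\sum_{j=k}^m\binom jk\beta^j\ \longrightarrow\ \frac{(-1)^k}{1-\beta}\Big(\frac{\beta}{1-\beta}\Big)^k\qquad(m\to\infty).$$
The cases $k=0$ and $k=1$ show that the bounds are sharp. If $\beta>1/2$, the limits tend to $+\infty$ along even $k$ and to $-\infty$ along odd $k$. $\square$

### A.4 Proof of Theorem 3

*The environment.* Indices are modulo $n$. For $t\ge2$, let $\nu(t)=(I-A^T)e_{1-t}-2e_{-t}$, and write $x_t=Q_{-t}(t-1)$. Note that $(I-A^T)\sum_{j<n}\beta^je_{j-t}=(1-\beta^n)e_{-t}$. Hence, without interventions, (1) is solved by
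$$Q(t)=Q(t-1)+e_{1-t}-x_t\sum_{j=0}^{n-1}\beta^je_{j-t},\qquad Y(t)=\big(2-(1-\beta^n)x_t\big)e_{-t}, \tag{6}$$
provided that both vectors are nonnegative.

Let $x^*=1/(1+\beta+\dots+\beta^{n-1})$. Then (6) has the periodic solution
$$Q^*_{-t}(t)=0,\qquad Q^*_{j-t}(t)=1-x^*(\beta+\dots+\beta^j)\ge x^*\quad(1\le j<n),$$
with $x_t=x^*$. Choose $\nu(1)=(I-A^T)Q^*(1)-e_{-1}$, so that $Q(1)=Q^*(1)$.

*The response.* Give $\varepsilon$ to node $-2$ in round 1. Its only internal creditor is solvent, so $q(1)=-\varepsilon e_{-2}$ for small $\varepsilon$. For fixed $T$ and small $\varepsilon$, the perturbed run also follows (6), because the relevant inequalities are strict on $Q^*$.

Write its values as $x_t'=x^*-\varepsilon h_t$, and put $h_t=0$ for $t\le1$. Then $h_2=1$. Node $-t$ has index $j-t'$ in round $t'=t-n+j$, so (6) gives
$$h_t=-\sum_{j=1}^{n-1}\beta^jh_{t-n+j}\quad(t\ge3),\qquad \mu=1-\frac1{x^*}\sum_{t=2}^Th_t .$$
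The partial sums of $h_t$ have generating function
$$\frac{\zeta^2}{(1-\zeta)F(\zeta)},\qquad F(\zeta)=1+\sum_{j=1}^{n-1}\beta^j\zeta^{n-j}.$$
By the Cauchy–Hadamard formula, it suffices to find a zero of $F$ with $|\zeta|<1$.

*The zero.* We have $(\zeta-\beta)F(\zeta)=\beta(\zeta^n+\chi\zeta-1)$, where $\chi=(1-\beta^n)/\beta$. The hypothesis says that $0<\chi<2\cos(\pi/(n-2))$.

For $\varphi\in[\pi/(n-2),\,2\pi/n]$, put $\psi=(n-1)\varphi-\pi$. Then $\psi=\varphi$ at the left endpoint, $\psi=\pi-\varphi$ at the right endpoint, and $\varphi<\psi<\pi-\varphi$ in between. Let $\zeta=\varrho e^{i\varphi}$ with $\varrho^n=\sin\varphi/\sin\psi$. Thus $\varrho=1$ at the endpoints and $\varrho<1$ in between. The number
$$\frac{1-\zeta^n}{\zeta}=\varrho^{-1}e^{-i\varphi}+\varrho^{n-1}e^{i\psi}$$
is real by the choice of $\varrho$. It equals $2\cos(\pi/(n-2))$ at the left endpoint and $0$ at the right one, so it equals $\chi$ at an interior point. The corresponding $\zeta$ is not real, so $\zeta\ne\beta$ and $F(\zeta)=0$. $\square$

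### A.5 Proof of Theorem 4

*The network.* For an integer $h\ge1$, let $m=2h-1$ and
$$G=\tfrac12\beta^{m+1}\binom mh\ge\frac{(2\beta)^{2h}}{8h}.$$
Since $\beta>1/2$, we can fix $h$ so that $\sum_j|W_{ji}|\le\beta G$ for every $i$.

For each register $i$ and sign $\sigma\in\{+1,-1\}$, add a path with nodes $(i,\sigma,0),\dots,(i,\sigma,m)$ and weights $\beta$. Link register $i$ to $(i,\sigma,0)$ with weight $\beta/2$. Link $(i,\sigma,m)$ to each register $j$ with weight $(\sigma W_{ji})^+/G$. All row sums are at most $\beta$.

*All rounds but the last.* Each of these rounds clears a set $S$ that contains all registers. If $Z$ is supported on $S$, then $R_SNZ=0$, so interventions in these rounds have no effect. By Lemma 2, the arrears are affine functions of $x$, and their linear parts are transformed by the maps $R_S$.

The first round clears exactly the registers. Afterwards, the linear part at $(i,\sigma,j)$ is $\frac12\beta^{j+1}f_jx_i$, with $f=-\mathbf 1$ on every path. A later round that clears the registers and the node $(i,\sigma,p)$ applies $O_p$ to the vector $f$ of that path. It leaves the linear parts on the other paths unchanged.

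We sweep each path either $h-1$ or $h$ times, choosing the even number if $\sigma=+1$ and the odd number if $\sigma=-1$. Since $\binom m{h-1}=\binom mh$, Lemma 3 shows that node $(i,\sigma,m)$ ends with arrears $C_{i,\sigma}-\sigma Gx_i$, where $C_{i,\sigma}$ does not depend on $x$.

*The last round.* For each register $j$, set
$$\nu_j=\alpha_j+\sum_{i,\sigma}(\sigma W_{ji})^+\,C_{i,\sigma}/G .$$
Consider the candidate $Q(t)$ that equals $(Wx+\alpha-z)^+$ on the registers and zero elsewhere. At register $j$, the argument of the positive part in (2) is
$$\nu_j-z_j-\sum_{i,\sigma}\frac{(\sigma W_{ji})^+}{G}\big(C_{i,\sigma}-\sigma Gx_i\big)=\alpha_j-z_j+(Wx)_j .$$
At a path node $p$, the argument is at most $\nu_p+Q_p(t-1)+\|Q(t)\|_1$. The last two terms are $O(1+\|\alpha\|_\infty)$ uniformly in $x$ and $z$, so we can choose $\nu_p$ of this order to make the argument negative. The candidate then solves (2), and by uniqueness it is the outcome. $\square$

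### A.6 Proof of Theorem 5

The expected total of new liabilities can be computed exactly and does not depend on the policy. So it suffices to study $J$, the least possible value of $\mathbb E[\mathbf 1^TQ(T)]$.

#### A.6.1 The Approximation Scheme

No node ever owes more than $T\Delta$. Lowering a larger intervention to $T\Delta$ therefore leaves the payments unchanged, and we assume that $Z(t)\le T\Delta\,\mathbf 1$.

Let $\eta=\epsilon/(4nT)$. In the *rounded problem*, interventions lie in $\eta\mathbb Z^n$, and arrears are rounded down to this grid after every round. The grid has at most $(1+T\Delta/\eta)^n$ relevant points, and each transition is one static clearing problem. Backward induction thus computes the optimal cost $\hat J$ and an optimal policy in the stated time.

Take any policy for the original problem, viewed as a function of the history of the environment, and round its interventions down. This preserves feasibility. By (3), the distance between the original and rounded runs grows by at most $2n\eta+n\eta$ per round. Hence $\hat J\le J+3n\eta T$.

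Conversely, a planner can keep track of the rounded run and apply its optimal interventions to the real network. By (3), the distance now grows by at most $n\eta$ per round. The real cost of this policy lies between $J$ and $\hat J+n\eta T\le J+\epsilon$. Both claims follow.

#### A.6.2 Hardness

By decreasing $\beta$, we may assume that it is rational.

*The source problem.* Consider a 3-CNF formula whose variables are set in a given order, each by a player or by a fair coin. It is PSPACE-hard to distinguish formulas that the player can satisfy with probability $1$ from those that the player can satisfy with probability at most $1/2$. This follows from Shamir's public-coin protocol with perfect completeness [Sha92] and the Cook–Levin reduction; see also [CFLS97].

We apply the textbook reduction to Subset Sum. Setting a variable adds $10^j$ to a sum for each literal of clause $j$ that it makes true. At the end, the player gets two more moves for each clause $j$, each adding $0$ or $10^j$. There are no carries, so the target $\sum_j3\cdot10^j$ can be reached exactly when the formula is satisfied.

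For each move, subtract the smaller of its two options from both options and from the target. Then divide everything by a sufficiently large power $2^K$, with $K$ polynomial in the input length. We obtain a game with $m$ moves and a target $\omega^*$, in which move $i$ adds $0$ or $\omega_i\ge0$. Here $\sum_i\omega_i\le1$ and $|\omega^*|\le1$, and any sum that misses the target misses it by at least $2^{-K}$.

*The network.* Apply Theorem 4, with $M=5$, to the following simultaneous update of eight registers. Only $u$ can receive interventions.

$$\begin{aligned}
u&\leftarrow(\alpha_u-z)^+, & v&\leftarrow(2u+\alpha_v)^+,\\
s&\leftarrow(s+u+\alpha_s)^+, & f&\leftarrow(f+u-v+\alpha_f)^+,\\
p_+&\leftarrow(f+s+\alpha_+)^+, & p_-&\leftarrow(f-s+\alpha_-)^+,\\
g&\leftarrow(p_++p_-+2g-2g'+\alpha_g)^+,\quad & g'&\leftarrow(p_++p_-+2g-2g'+\alpha_{g'})^+.
\end{aligned}$$

The weights do not depend on the instance, so the network is fixed. A register is *off* in a block if its bias is $-30$, which sets it to zero. All registers will stay in $[0,3]$. All biases are bounded, so $\Delta=O(1)$.

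*Blocks $1,\dots,m+2$.* The registers $p_\pm,g,g'$ are off, and $\alpha_f=0$. In block $i$ we set $\alpha_v=-\omega_{i-1}$, with $\omega_0=\omega_{m+1}=0$. The other two biases are as follows.

- If move $i$ belongs to the player, then $\alpha_u=\omega_i$ and $\alpha_s=0$.
- If move $i$ belongs to the coin, then $\alpha_u=0$, and $\alpha_s\in\{0,\omega_i\}$ is chosen by a fair coin.
- If $i>m$, then $\alpha_u=\alpha_s=0$.

Let $u_i$ be the value of $u$ after block $i$. At a player move, the planner can make it any number in $[0,\omega_i]$, and otherwise it is zero. One block later, $v=(2u_i-\omega_i)^+\le u_i$, so the update of $f$ is never truncated. After block $m+2$, the register $s$ holds $\sum_iu_i$ plus the contributions of the coins, and
$$f=\sum_{i\le m}\big(u_i-(2u_i-\omega_i)^+\big)=\sum_{i\le m}\min(u_i,\omega_i-u_i).$$

*Block $m+3$.* Set $\alpha_\pm=\mp\omega^*$, and turn all other registers off. Let $e=p_++p_-$ after this block. In terms of the values of $f$ and $s$ before the block, $f+|s-\omega^*|\le e\le3$. Moreover, $e=0$ if $f=0$ and $s=\omega^*$.

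*The last $K+1$ blocks.* Set $\alpha_g=0$ and $\alpha_{g'}=-1$, and turn all other registers off. The first of these blocks gives $g-g'=\min(1,e)$. Each further block doubles this difference and caps it at $1$. The final total arrears $g+g'$ are therefore $0$ if $e=0$, and at least $1$ if $e\ge2^{-K}$.

*Correctness.* The rounds of the environment are independent, so it is a Markov chain of polynomial size. If the player can always reach the target, the planner copies that strategy with $u_i\in\{0,\omega_i\}$, and $J=0$.

Otherwise, take any policy. At each player move, round $u_i$ to the nearer of $0$ and $\omega_i$. This is a strategy in the game, so it misses the target with probability at least $1/2$. The rounded sum is within $f$ of $s$. Whenever it misses, we therefore have $e\ge f+|s-\omega^*|\ge2^{-K}$. Hence $J\ge1/2$.

An estimate with error at most $1/5$ distinguishes the two cases. When there are no coin moves, the same argument is a reduction from 3-SAT. $\square$

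### A.7 Proof of Theorem 6

Equation (1) now holds with $Z(t)+rY(t-1)$ in place of $Z(t)$. With $u(t)=q(t)-Ny(t)$ as before,
$$u(t)=q(t-1)-Nz(t)-rNy(t-1)=(1-r)\,q(t-1)+r\,u(t-1)-Nz(t).$$
The proof of Lemma 1 is unchanged. For $\beta\le1/2$ and $\theta\in[\gamma,1]$, convexity gives
$$\Psi_\theta(q(t))\le\Psi_\theta(u(t))\le\Psi_\theta(u(t-1))+\Psi_\theta(-Nz(t)).$$
The two bounds on $\mu$ follow as in A.3.

For the lower bounds, apply Lemma 2 with $Z(t)+rY(t-1)$ in place of $Z(t)$. A round that clears $S$ then gives $q(t)=R_Su(t)$. Suppose that rounds $t,\dots,t+k-1$ all clear $S$, and that there are no interventions after round $t$. Since $R_S^2=R_S$,
$$u(t+k)=R_Su(t)+r^k\big(u(t)-R_Su(t)\big).$$
So if we repeat every round of the construction in A.2 $k$ times, intervening only in the very first round, the multiplier converges to its value for $r=0$ as $k\to\infty$. $\square$

### A.8 Proof of Theorem 7

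*The instance.* Each node owes a fraction $\sigma(t)$ of its new liabilities to the other, where $\sigma(t)=\beta$ for odd $t$ and $\sigma(t)=0$ for even $t$. Let $X_i(t)$ be the part of $Q_i(t)$ owed to the other node, and let $a_i(t)$ be the internal share of $P_i(t)$. Proportional payment gives
$$a_i(t)=\frac{X_i(t-1)+\sigma(t)d_i(t)}{Q_i(t-1)+d_i(t)}\le\beta,\qquad X_i(t)=a_i(t)Q_i(t).$$

For $\eta\in(0,1)$, let $d_1(1)=1+\eta$, let $d_1(t)=1$ for $t\ge2$, and let $d_2(t)=\eta^{-t}$. We arrange that, without interventions, each node pays exactly $1$ per round. These payments determine the shares $a_i(t)$, and they are the clearing payments if $c_i(t)=1-a_{3-i}(t)$. Both nodes are then strictly in default in every round.

*The response.* Give $\varepsilon$ to node 1 in round 1. For small $\varepsilon$ both nodes remain in default, so the run is differentiable in $\varepsilon$. In this proof, $q_i$ and $x_i$ denote the derivatives of $Q_i$ and $X_i$ at $\varepsilon=0$. Each node pays out everything it receives, so for $t\ge1$,
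$$q_1(t)=x_2(t)-1,\qquad q_2(t)=x_1(t).$$
Differentiating $X_i=a_iQ_i$ gives
$$x_i(t)=a_i(t)q_i(t)+\frac{Q_i(t)}{P_i(t)}\big(x_i(t-1)-a_i(t)q_i(t-1)\big).$$

In each round, these equations form a linear system for $(q_1(t),q_2(t))$ with determinant $1-a_1(t)a_2(t)\ge1-\beta^2$. We can therefore let $\eta\to0$ in the coefficients. In this limit $a_i(t)\to\sigma(t)$, $Q_1/P_1\to0$ and $Q_2/P_2\to1$, and the equations become
$$q_2(t)=\sigma(t)q_1(t),\qquad x_2(t)-x_2(t-1)=\sigma(t)\big(q_2(t)-q_2(t-1)\big),$$
with $x_2(0)=q_2(0)=0$.

An even round leaves $q_1=x_2-1$ unchanged and sets $q_2$ to zero. An odd round divides $x_2-1$ by $1-\beta^2$. Hence $q_1(2k)=-(1-\beta^2)^{-k}$ and $q_2(2k)=0$. The multiplier thus tends to $(1-\beta^2)^{-k}$ as first $\varepsilon\to0$ and then $\eta\to0$. $\square$
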